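# Approximation Algorithms for Projective Clustering with Thin Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a form of projective clustering in which each cluster chooses its own orientation, dimension and thickness. The *size* of an ellipsoid is the geometric mean of its semi-axes. Given a set $S$ of $n$ points in $\mathbb R^d$, let $r^*$ be the least $r$ such that $k$ ellipsoids of size at most $r$ and aspect ratio at most $\kappa$ cover $S$. We prove the following.

(i) A randomized algorithm covers any $S$ by $d^{O(\ell)}$ ellipsoids of size at most $(1+\varepsilon)r^*$, where $\ell=\varepsilon^{-1}\log(\kappa/\varepsilon)\log(2k)$. It uses $n\log^2 n\cdot(kd\ell)^{O(\ell)}$ arithmetic operations.

(ii) Suppose $k$ and $1/\sigma$ are at most quasi-polynomial in $d$, and $1/\varepsilon$ is at most polylogarithmic. From samples of an arbitrary distribution on the unit ball, we compute in quasi-polynomial time a mixture of quasi-polynomially many Gaussians. Its expected log-likelihood is at most $\varepsilon d+\mathrm{polylog}(d)$ below that of any mixture of $k$ Gaussians with covariances at least $\sigma^2I$.

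(iii) Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves the size bound of (i) with polynomially many ellipsoids, even when $k$ and $\kappa$ are polynomial in $d$. For unrestricted $\kappa$, no quasi-polynomial-time algorithm achieves it with quasi-polynomially many ellipsoids, unless NP has randomized quasi-polynomial-time algorithms.

## 1 Introduction

**Problem statement and motivation.** Projective clustering divides a point set into groups, each of which is thin in its own set of directions. In the formulation of Agarwal and Procopiuc [1], the points are covered by $k$ cylinders of a common radius around $q$-dimensional flats. Ellipsoids express the same aim without fixing $q$ or the radius.

Let $r(E)$, the *size* of an ellipsoid $E$, be the geometric mean of its semi-axes. It is the radius of a ball with the same volume. Given $S\subset\mathbb R^d$ and $k$, we seek ellipsoids $E_1,\dots,E_k$ that cover $S$ and minimize
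$$\max_{1\le j\le k} r(E_j).$$
We write $r^*$ for the optimum over ellipsoids whose *aspect ratio*, the longest semi-axis divided by the shortest, is at most $\kappa$.

A cluster of unit extent lying within distance $w$ of a $q$-flat fits in an ellipsoid of size $O(w^{1-q/d})$ and aspect ratio $1/w$. The objective therefore rewards both low dimension and small width. Large $\kappa$ is the case that matters, since ordinary $k$-center clustering already gives a $2\kappa$-approximation.

The statistical counterpart of this problem is to fit a mixture of Gaussians with unknown covariances by maximum likelihood. This is the objective of the EM algorithm, to which the method of [1] is compared there. The question in both settings is whether differently oriented thin clusters can be found in arbitrary data without paying exponentially in their dimension.

**Previous results.** For $q=1$, Agarwal and Procopiuc [1] cover $S$ by $O(dk\log k)$ cylinders whose diameter is within a factor 8 of optimal, in time near-linear in $n$. They leave clusters of higher dimension open. Later methods handle every $q$, but with $q$ in the exponent. The algorithm of Har-Peled and Varadarajan [17] takes time $dn^{\mathrm{poly}(k,q,1/\varepsilon)}$. The coresets of Tukan *et al.* [25], for a grid of side $\Delta$, have size $(q\log(d\Delta))^{O(qk)}$.

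The smallest ellipsoid containing a given fraction of the points is Rousseeuw's robust estimator [23]. Shioda and Tunçel [24] study clustering by minimum-volume ellipsoids. The closest work to ours is by Gao, Shan, Srinivas and Vijayaraghavan, who also allow arbitrary distributions. In [14] they compete with balls and unions of balls, up to a factor $e^{o(d)}$ in volume. In [15] they compete with a single ellipsoid of aspect ratio $\kappa$ that misses a small fraction of the mass. There they lose a factor of roughly $\kappa^\gamma$ in size, while the missed mass grows by a factor $O(1/\gamma)$. They also give evidence that such a loss is needed when the output is one ellipsoid. That result does not apply to a cluster holding a minority of the points.

Algorithms that find a thin minority cluster rely on further assumptions. Hardt and Moitra [16] recover a $q$-dimensional subspace holding more than a $q/d$ fraction of points in general position. Bhaskara *et al.* [6] pass this threshold for randomly perturbed inputs. Ivkov and Kothari [19] estimate the covariance of an $\alpha$ fraction of the points in time $d^{\mathrm{poly}(1/\alpha)}$, if those points come from a certifiably anti-concentrated and hypercontractive distribution.

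Learning algorithms for general Gaussian mixtures [4, 9, 22] are far more accurate than ours. They assume, however, that the data come from such a mixture or one close to it, and their time is at least exponential in $k$. For unstructured data, Arora and Kannan [3] approximate the maximum likelihood of spherical components of equal radius.

**Our results.** Like [1], we relax the number of clusters, keep that number independent of $n$, and run in time near-linear in $n$. We cover $S$ by
$$d^{\,O(\varepsilon^{-1}\log(\kappa/\varepsilon)\log(2k))}$$
ellipsoids of size at most $(1+\varepsilon)r^*$ (Theorem 4.2). In volume, the factor is $(1+\varepsilon)^d$. The aspect ratio enters the exponent only through its logarithm. Thus $k$ and $\kappa$ may be as large as $2^{\mathrm{polylog}(d)}$ and, for fixed $\varepsilon$, the algorithm remains quasi-polynomial. For fixed $k$ and $\gamma$, we also obtain size $O(\kappa^\gamma)r^*$ with polynomially many ellipsoids, in time polynomial in $n$, $d$ and $\log\kappa$. We know of no earlier guarantee of either kind, even for $k=2$.

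These covers are informative when $n$ is much larger than the number of ellipsoids, and in particular when the input is a distribution. For any distribution on the unit ball, we compute one family of ellipsoids that competes with every ellipsoid whose semi-axes are at least $\sigma$ (Theorem 5.1). This yields the likelihood guarantee (ii), which holds at most points individually as well as on average (Theorem 5.2). Theorems 6.1 and 6.2 show, under the assumptions in (iii), that a superpolynomial number of ellipsoids and some restriction on $\kappa$ are both necessary.

The algorithm alternates two operations. It first puts the weighted points in radial isotropic position. It then picks a random point, the *anchor*, and multiplies each weight by the squared cosine of the angle to the anchor. If a hidden cluster is also nearly isotropic, then an ellipsoid read off from the current position is almost as small as the cluster's own. If not, a suitable anchor increases the cluster's share of the weight, and this cannot happen often.

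Radial isotropic position goes back to Tyler [26] and Forster [12]. It is used to find dense subspaces in [11, 16], and is alternated with random restrictions to learn functions of halfspaces in [2]. Reweighting by squared linear forms is used in [5] to round semidefinite relaxations. The use of an arbitrary cluster point as an anchor comes from [1].

Section 2 collects the tools. Section 3 finds one small ellipsoid containing many points, and Section 4 builds a cover from it. Section 5 treats distributions and Gaussian mixtures, and Section 6 proves the lower bounds.

## 2 Preliminaries

We assume $d\ge2$ and set $m=d+1$. The unit ball is $B^d$ and its volume is $\omega_d\le 2^d$, so $\mathrm{vol}(E)=\omega_d\,r(E)^d$. An ellipsoid is *$\sigma$-fat* if all its semi-axes are at least $\sigma$. A single point counts as an ellipsoid of size 0.

Running times of our algorithms count arithmetic operations on reals. We do not analyze their bit complexity. The lower bounds are in the usual bit model.

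We use two sampling facts about a range space of VC-dimension $v$, each valid with probability at least $0.99$.

- A random sample of size $O((v/\eta)\log(v/\eta))$ meets every range of measure at least $\eta$ [18].
- A random sample of size $O((v/\eta^2)\log(v/\eta))$ estimates the measure of every range to within $\eta$ [27].

The condition $x\in E$ is linear in the $O(d^2)$ monomials of $x$, and also in the coefficients of $E$. Hence ellipsoids and their dual range space both have VC-dimension $O(d^2)$.

To avoid guessing centers we use a standard lifting [20]. For a positive definite $m\times m$ matrix $H$, put
$$E_H=\{x\in\mathbb R^d : (x,1)^TH(x,1)\le1\},\qquad c_d=d^d/m^m .$$

**Lemma 2.1** *(a) If $E_H\neq\emptyset$, then $r(E_H)^{2d}\le c_d/\det H$.*

*(b) Let $\sigma\le1$, and let $E$ be a $\sigma$-fat ellipsoid that meets $B^d$. Then $E=E_F$ for a positive definite $F$ with $r(E)^{2d}=c_d/\det F$ and $F\preceq5\sigma^{-2}I$.*

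**Proof:** (a) Let $P$ be the leading $d\times d$ block of $H$. Completing the square gives
$$(x,1)^TH(x,1)=(x-c)^TP(x-c)+u,\qquad u=\det H/\det P, \tag{1}$$
for some $c$, with $0<u\le1$. Therefore
$$r(E_H)^{2d}=\frac{(1-u)^d}{\det P}=\frac{u(1-u)^d}{\det H}.$$
The numerator is largest at $u=1/m$, where it equals $c_d$.

(b) Write $E=\{x:(x-c)^TQ(x-c)\le1\}$ with $Q\preceq\sigma^{-2}I$. Let $F$ be the matrix of the form
$$(x,t)\mapsto \frac dm\,(x-tc)^TQ(x-tc)+\frac{t^2}{m}.$$
Then $E_F=E$ and $\det F=c_d\det Q$, which gives the size formula. Since $E$ meets $B^d$, we have $\|Q^{1/2}c\|\le1+1/\sigma\le2/\sigma$. Thus
$$\|Q^{1/2}(x-tc)\|\le(\|x\|+2|t|)/\sigma\le\sqrt5\,\|(x,t)\|/\sigma,$$
and the bound on $F$ follows. □

For the rest of this section and all of Section 3, fix points $x_1,\dots,x_n\in B^d$ and parameters $0<\sigma\le1/2$ and $0<\delta\le1/20$. We represent $x_i$ by the positive definite matrix
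$$Z_i=z_iz_i^T+\theta I,\qquad\text{where } z_i=(x_i,1)\text{ and }\theta=\frac{\delta\sigma^2}{5m}.$$
Given a positive definite matrix $M$, define
$$s_i=\mathrm{tr}(M^{-1}Z_i),\qquad Y_i=M^{-1/2}Z_iM^{-1/2}/s_i .$$
Each $Y_i$ is positive definite with trace 1, so $0<\mathrm{tr}(Y_pY_i)\le1$ for all $p,i$. This trace plays the role of the squared cosine.

For nonnegative weights $\nu_i$ with sum $|\nu|>0$, we say that $M$ *balances* $\nu$ if
$$m\sum_i\nu_iY_i\preceq(1+\delta)\,|\nu|\,I. \tag{2}$$
Tyler's iteration [26] finds such a matrix. The following potential argument is of a standard kind (see [13]). The term $\theta I$ makes it work for every input.

**Lemma 2.2** *A matrix that balances $\nu$ can be computed in time $O((n+d)d^3\delta^{-2}\log(1/(\delta\sigma)))$.*

**Proof:** Assume $|\nu|=1$. Start with $M=I$. While (2) fails, replace $M$ by $M'=m\sum_i\nu_iZ_i/s_i$. Each step takes time $O((n+d)d^2)$. Consider
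$$\Phi(M)=\ln\det M+m\sum_i\nu_i\ln s_i .$$
Initially $\Phi\le m\ln3$. Since $s_i\ge\theta\,\mathrm{tr}(M^{-1})\ge m\theta(\det M)^{-1/m}$, we always have $\Phi\ge m\ln(m\theta)$.

Let $s_i'=\mathrm{tr}(M'^{-1}Z_i)$. Then $\sum_i\nu_is_i'/s_i=\mathrm{tr}(M'^{-1}M')/m=1$. By Jensen's inequality, the second term of $\Phi$ does not increase.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $m\sum_i\nu_iY_i=M^{-1/2}M'M^{-1/2}$. They sum to $m$, and one of them exceeds $1+\delta$. So the first term of $\Phi$ decreases by
$$\sum_j(\lambda_j-1-\ln\lambda_j)\ge\delta-\ln(1+\delta)\ge\delta^2/4 .$$
Hence there are $O(m\delta^{-2}\log(1/(\delta\sigma)))$ steps. □

## 3 Finding a Heavy Ellipsoid

Let $\mu$ be a probability distribution on $x_1,\dots,x_n$, and let $0<\alpha\le1/2$. Let $E$ be a smallest $\sigma$-fat ellipsoid with $\mu(E)\ge\alpha$, and put $G=\{i:x_i\in E\}$. The algorithm knows neither $E$ nor $G$. Set
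$$L=\left\lfloor\frac{\ln(1/\alpha)}{\ln(1+\delta)}\right\rfloor,\qquad\beta=\delta\alpha\,m^{-L}.$$
We compute an ellipsoid of weight at least $\beta$ whose size is close to $r(E)$.

**Overall algorithm.** For a positive definite $M$ and a number $\tau>0$, let $E(M,\tau)=E_H$, where
$$H=\frac{1-\delta}{\tau}M^{-1}+\frac\delta4I. \tag{3}$$
This ellipsoid grows with $\tau$. If $s_i\le\tau$, then $z_i^THz_i\le1-\delta/2$, because $\|z_i\|^2\le2$. So $E(M,\tau)$ contains every $x_i$ with $s_i\le\tau$. The procedure is given in Figure 1.

> PROCEDURE Heavy$(\mu,\alpha,\sigma,\delta)$
>
> Set $\nu:=\mu$. For $j=0,1,\dots,L$, perform the following phase.
>
> 1. Compute a matrix $M$ that balances $\nu$, and the values $s_i$.
> 2. Let $\tau_j$ be the least $\tau$ with $\mu(\{i:s_i\le\tau\})\ge\beta$. Record $E(M,\tau_j)$.
> 3. Choose an anchor $p$ with probability $\nu_p/|\nu|$.
> 4. For every $i$, set $\nu_i:=\nu_i\cdot m\,\mathrm{tr}(Y_pY_i)/(1+\delta)$.
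>
> Return the recorded ellipsoid of least size.

*Figure 1. Finding a heavy ellipsoid. Step 2 uses the original weights $\mu$.*

**Correctness.** Every recorded ellipsoid has $\mu$-weight at least $\beta$, so only its size is in question. By (2), Step 4 does not increase $|\nu|$. It also multiplies each weight by at most $m$. Hence, at the start of phase $j$,
$$|\nu|\le1\qquad\text{and}\qquad\nu_i\le m^j\mu_i\ \text{ for all }i. \tag{4}$$

Consider a phase that starts with $\nu(G)\ge\alpha$. Let $\tau$ be the least number such that
$$\nu(\{i\in G:s_i\le\tau\})\ge\delta\,\nu(G). \tag{5}$$
Put $A=\{i\in G:s_i\ge\tau\}$, so that $\nu(A)\ge(1-\delta)\nu(G)$. Define
$$W=\frac m{\nu(A)}\sum_{i\in A}\nu_iY_i .$$
The trace of $W$ is $m$. We call the phase *isotropic* if $\mathrm{tr}(W^2)\le(1+5\delta)m$.

**Lemma 3.1** *If the phase is not isotropic, then with probability at least $\delta\alpha^2/2$, Step 4 multiplies $\nu(G)$ by at least $1+\delta$.*

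**Proof:** The anchor lies in $A$ with probability $a=\nu(A)/|\nu|\ge(1-\delta)\alpha$. Condition on this event, and let $X=\mathrm{tr}(Y_pW)$. The mean of $X$ is $\mathrm{tr}(W^2)/m>1+5\delta$. By (2), $W\preceq\frac{1+\delta}{a}I$, so $X\le(1+\delta)/a$. Therefore
$$1+5\delta\le1+4\delta+\frac{1+\delta}{a}\Pr[X\ge1+4\delta].$$
Removing the conditioning, $X\ge1+4\delta$ holds with probability at least $\delta a^2/(1+\delta)\ge\delta\alpha^2/2$.

In that case the new weight of $A$ alone is
$$\frac{\nu(A)\,X}{1+\delta}\ge\frac{(1-\delta)(1+4\delta)}{1+\delta}\,\nu(G)\ge(1+\delta)\,\nu(G),$$
where the last step uses $\delta\le1/5$. □

In an isotropic phase, $W$ may still have about $\delta m$ eigenvalues close to zero. The next proof shows that each of them costs only a power of $\delta\sigma$ in volume. This is why the thinness of $E$ enters our bounds only through a logarithm.

**Lemma 3.2** *An isotropic phase records an ellipsoid of size at most $(\delta\sigma)^{-63\delta}\,r(E)$.*

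**Proof:** By (4) and (5), the points with $s_i\le\tau$ have $\mu$-weight at least $m^{-L}\delta\alpha=\beta$. Thus $\tau_j\le\tau$, and it suffices to bound the size of $E'=E(M,\tau)$.

Let $H$ be as in (3), let $F$ represent $E$ as in Lemma 2.1(b), and put
$$C=\frac m{\nu(A)}\sum_{i\in A}\nu_iZ_i .$$
Lemma 2.1 gives
$$\left(\frac{r(E')}{r(E)}\right)^{2d}\le\frac{\det F}{\det H}=\frac{\det(FC)}{\det(HC)} . \tag{6}$$

We first bound the numerator. For $i\in A$ we have $x_i\in E$, so
$$\mathrm{tr}(FZ_i)=z_i^TFz_i+\theta\,\mathrm{tr}F\le1+\delta.$$
Hence $\mathrm{tr}(FC)\le(1+\delta)m$. The eigenvalues of $FC$ are positive, so the inequality of arithmetic and geometric means gives
$$\det(FC)\le(1+\delta)^m. \tag{7}$$

For the denominator, let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $W$. Since $s_i\ge\tau$ on $A$,
$$W\preceq\tau^{-1}M^{-1/2}CM^{-1/2}.$$
The matrix on the right has the same eigenvalues as $\tau^{-1}C^{1/2}M^{-1}C^{1/2}$. Also $C\succeq m\theta I$. With $\xi=\delta m\theta/4=\delta^2\sigma^2/20$, we obtain
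$$C^{1/2}HC^{1/2}\succeq(1-\delta)\,\tau^{-1}C^{1/2}M^{-1}C^{1/2}+\xi I .$$
Monotonicity of eigenvalues now yields
$$\det(HC)\ge\prod_{t=1}^m\big((1-\delta)\lambda_t+\xi\big)\ge(1-\delta)^m\prod_{t=1}^m\max\{\lambda_t,\xi\}. \tag{8}$$

Every $\lambda\ge0$ satisfies
$$\ln\max\{\lambda,\xi\}\ge(\lambda-1)-4\ln(1/\xi)\,(\lambda-1)^2 .$$
For $\lambda\ge1/2$ this follows from $\ln\lambda\ge(\lambda-1)-(\lambda-1)^2$. For $\lambda<1/2$ the right side is at most $\ln\xi$.

We have $\sum_t(\lambda_t-1)=0$, and isotropy gives $\sum_t(\lambda_t-1)^2\le5\delta m$. So the last product in (8) is at least $\xi^{20\delta m}$. Combining (6)–(8),
$$2d\,\ln\frac{r(E')}{r(E)}\le m\left(\ln\frac{1+\delta}{1-\delta}+20\delta\ln\frac1\xi\right)\le21\,\delta m\ln\frac1\xi .$$
The lemma follows because $m\le2d$ and $1/\xi\le(\delta\sigma)^{-3}$. □

Initially $\nu(G)\ge\alpha$. Suppose the event of Lemma 3.1 occurs in each of the phases $0,\dots,L-1$ that precedes the first isotropic phase. This has probability at least $(\delta\alpha^2/2)^L$.

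Some phase is then isotropic. Otherwise phase $L$ would start with $\nu(G)\ge\alpha(1+\delta)^L$. By Lemma 3.1, some anchor would raise this weight to at least $\alpha(1+\delta)^{L+1}>1$, which is impossible because the total weight never exceeds 1.

**Running time.** Step 1 dominates a phase. Step 2 is a weighted selection, and Step 4 uses the formula
$$\mathrm{tr}(Y_pY_i)=\mathrm{tr}(M^{-1}Z_pM^{-1}Z_i)/(s_ps_i).$$
To reduce the failure probability to $\varphi\le1/2$, we run the procedure $\lceil(2/(\delta\alpha^2))^L\ln(1/\varphi)\rceil$ times and keep the smallest output. Since $1/\delta=O(L)$, we have proved the following.

**Theorem 3.3** *Let $\mu$ be a distribution on $n$ points of $B^d$, let $\alpha,\sigma,\varphi\in(0,1/2]$ and $\delta\in(0,1/20]$, and let $L=\Theta(\delta^{-1}\log(1/\alpha))$ be as above. In time $n\,(dL/\alpha)^{O(L)}\log(1/\sigma)\log(1/\varphi)$ we can compute an ellipsoid $E'$ with $\mu(E')\ge\beta=d^{-O(L)}$. With probability at least $1-\varphi$,*
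$$r(E')\le(\delta\sigma)^{-63\delta}\,r(E)$$
*for every $\sigma$-fat ellipsoid $E$ with $\mu(E)\ge\alpha$.*

**Remark 3.4** Given $\varepsilon\in(0,1/2]$, put $\Lambda=\ln(1/(\varepsilon\sigma))>1$ and $\delta=\varepsilon/(1000\Lambda)$. Then $\ln(1/(\delta\sigma))\le9\Lambda$, so the factor in Theorem 3.3 is at most $e^{0.567\varepsilon}\le1+\varepsilon$. With this choice, $L=O(\varepsilon^{-1}\Lambda\log(1/\alpha))$.

**Remark 3.5** The output is itself $(\delta\sigma/\sqrt{10m})$-fat. Indeed, some $i$ has $\theta\,\mathrm{tr}(M^{-1})\le s_i\le\tau_j$. This gives $H\preceq\theta^{-1}I$, and also $u\le z_i^THz_i\le1-\delta/2$ in (1). So every squared semi-axis is at least $\delta\theta/2$.

## 4 Covering by Ellipsoids

Now let $S$ be an arbitrary set of $n>k$ points in $\mathbb R^d$. Use the values $L$ and $\beta$ of Section 3 with $\alpha=1/(2k)$ and $\sigma=1/(2\kappa)$. Put
$$\beta'=\beta/(2k),\qquad\rho=(2\kappa/\delta)^{63\delta}.$$
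We first remove the assumption that the points lie in the unit ball. As in Lemma 2.1 of [1], the scale of a cluster is fixed by one of its points together with a distant one.

**Lemma 4.1** *For any distribution $\mu$ on $S$, we can compute an ellipsoid of weight at least $\beta'$ and size at most $\rho r^*$, with probability at least $1-\varphi$, in time $n\,(kdL)^{O(L)}\log(2\kappa)\log(1/\varphi)$.*

**Proof:** A trial draws $p$ and $p'$ independently from $\mu$, and considers the ball $B$ of radius $R=\|p-p'\|$ around $p$. If $\mu(B)<1/(2k)$, the trial is discarded. Otherwise, if $R=0$, it outputs $\{p\}$. In the remaining case it rescales $B$ to the unit ball and applies Theorem 3.3, with failure probability $1/2$, to $\mu$ conditioned on $B$. Every output has $\mu$-weight at least $\beta'$.

Some ellipsoid $E$ of an optimal cover has $\mu(E)\ge1/k$. Suppose $p\in E$, and let $R_0$ be the least radius of a ball around $p$ that contains half the weight of $E$. At least half the weight of $E$ lies at distance at least $R_0$ from $p$. So with probability at least $1/(2k^2)$, both $p$ and $p'$ lie in $E$ and $\mu(B\cap E)\ge1/(2k)$.

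In that event $R\le\mathrm{diam}(E)$, so every semi-axis of $E$ is at least $R/(2\kappa)$. Thus either $R=0$ or $E$ is $\sigma$-fat after rescaling, and the trial succeeds with probability at least $1/2$. We perform $O(k^2\log(1/\varphi))$ trials and return the smallest output. □

We turn this lemma into a cover by iterative reweighting followed by sampling a net, in the spirit of [1, 8, 10]. Give every point weight 1, and perform $T=\lceil4\ln n/\beta'\rceil$ rounds. Each round applies Lemma 4.1 to the normalized weights with $\varphi=1/(20T)$, and halves the weights of the points in the returned ellipsoid.

Suppose every round succeeds. Each round multiplies the total weight by at most $1-\beta'/2$. A point that lies in exactly $h$ of the $T$ ellipsoids therefore satisfies
$$2^{-h}\le n\,e^{-\beta'T/2}\le e^{-\beta'T/4}.$$
So each point lies in at least a $\beta'/4$ fraction of the ellipsoids. By the net theorem for the dual range space, a random sample of $O((d^2/\beta')\log(d/\beta'))=d^{O(L)}$ of them covers $S$ with probability at least $0.99$.

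Choosing $\delta$ as in Remark 3.4, or $\delta=\gamma/63$, gives our main result.

**Theorem 4.2** *Let $S$ be a set of $n>k$ points in $\mathbb R^d$. Let $r^*$ be the least $r$ such that $k$ ellipsoids of size at most $r$ and aspect ratio at most $\kappa$ cover $S$. Given $S$, $k$ and $\kappa$, each of the following can be computed with probability at least $0.9$.*

*(a) For $0<\varepsilon\le1/2$ and $\ell=\varepsilon^{-1}\log(\kappa/\varepsilon)\log(2k)$: a cover of $S$ by $d^{O(\ell)}$ ellipsoids of size at most $(1+\varepsilon)r^*$, in time $n\log^2n\cdot(kd\ell)^{O(\ell)}$.*

*(b) For $0<\gamma\le1$ and $\ell=\gamma^{-1}\log(2k)$: a cover of $S$ by $d^{O(\ell)}$ ellipsoids of size $O(\kappa^\gamma)\,r^*$, in time $n\log^2n\cdot(kd\ell)^{O(\ell)}\log(2\kappa)$.*

## 5 Extensions to Distributions

Let $\mathcal D$ be an arbitrary distribution on $B^d$ from which we can draw independent samples. Fix $\varepsilon,\sigma\in(0,1/2]$, and put
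$$\Lambda=\ln\frac1{\varepsilon\sigma},\qquad J=\left\lceil\frac{\ln(1/\sigma)}{\ln(1+\varepsilon)}\right\rceil=O(\Lambda/\varepsilon).$$

### 5.1 Competing with all ellipsoids at once

Fix $\alpha\in(0,1/2]$. Choose $\delta$ as in Remark 3.4, let $\beta$ be as in Theorem 3.3, and set $K=1+\lceil(J+1)/(\alpha\beta)\rceil$.

The sets obtained from an ellipsoid by removing at most $K$ ellipsoids have VC-dimension $O(Kd^2\log K)$. Draw a sample $S$ large enough to estimate the $\mathcal D$-measure of all these sets to within $\alpha$. Its size $n$ is polynomial in $K$, $d$ and $1/\alpha$.

Start with $\mathcal F=\{B^d\}$. For each level $v=\sigma(1+\varepsilon)^j$, $0\le j\le J$, set $S_v=S$ and repeat the following while $|S_v|\ge\alpha n$. Apply Theorem 3.3 to the uniform distribution on $S_v$. If the returned ellipsoid has size at most $(1+\varepsilon)v$, add it to $\mathcal F$ and delete its points from $S_v$. Otherwise end this level.

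Each addition deletes at least $\alpha\beta n$ points, so $|\mathcal F|\le K$. There are at most $2K$ calls, and we give each of them failure probability $1/(40K)$. If no call fails, then at the end of level $v$, every $\sigma$-fat ellipsoid of size at most $v$ contains fewer than $\alpha n$ points of $S_v$.

Let $E$ be $\sigma$-fat. If $r(E)\ge1$, then $B^d\in\mathcal F$ is no larger than $E$ and covers all the mass. Otherwise there is a level with $r(E)\le v\le(1+\varepsilon)r(E)$. The ellipsoids added at that level cover all but $\alpha n$ points of $S\cap E$, and hence all but $2\alpha$ of the $\mathcal D$-measure of $E$. This proves the following.

**Theorem 5.1** *Let $\mathcal D$ be any distribution on $B^d$, let $\varepsilon,\sigma,\alpha\in(0,1/2]$, and let $\ell=\varepsilon^{-1}\Lambda\log(1/\alpha)$. With $(d\ell/\alpha)^{O(\ell)}$ samples and time, we can compute a family $\mathcal F\ni B^d$ of $d^{O(\ell)}$ ellipsoids such that, with probability at least $0.9$, every $\sigma$-fat ellipsoid $E$ satisfies*
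$$\mathcal D\Big(E\setminus\bigcup\{E'\in\mathcal F: r(E')\le(1+\varepsilon)^2r(E)\}\Big)\le2\alpha .$$

In particular, outliers need no separate treatment. Whatever mass is covered by $k$ $\sigma$-fat ellipsoids of size at most $r$, all but $2k\alpha$ of it is covered by members of $\mathcal F$ of size at most $(1+\varepsilon)^2r$.

### 5.2 Fitting Gaussian mixtures

For an ellipsoid $E'=c+PB^d$ with $P$ positive definite, let $g_{E'}$ be the Gaussian density with mean $c$ and covariance $P^2/d$. For $x\in E'$, Stirling's formula gives
$$g_{E'}(x)\ge\frac{\omega_d\,(d/2\pi e)^{d/2}}{\mathrm{vol}(E')}\ge\frac1{3\sqrt d\;\mathrm{vol}(E')} . \tag{9}$$
Apply Theorem 5.1 with $\alpha=\varepsilon/(2k(J+1)\Lambda)$, and output
$$g=\frac1{|\mathcal F|}\sum_{E'\in\mathcal F}g_{E'} .$$
By Remark 3.5, every component of $g$ has covariance at least $\frac{\delta^2\sigma^2}{10md}I$. Write $\Gamma=3\sqrt d\,|\mathcal F|$.

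Let $f$ be any mixture of $k$ Gaussians $f_j$ with means $c_j$ and covariances $\Sigma_j\succeq\sigma^2I$. For $t\ge1$, the ellipsoid
$$E_j(t)=\{y:(y-c_j)^T\Sigma_j^{-1}(y-c_j)\le t^2\}$$
is $\sigma$-fat and has size at least $t\sigma$.

Given $x\in B^d$, choose $j$ with $f_j(x)\ge f(x)$, and let $t\ge1$ be least with $x\in E_j(t)$. We claim that
$$f(x)\le1/\mathrm{vol}(E_j(t)). \tag{10}$$
If $t>1$, then $f_j\ge f_j(x)$ throughout $E_j(t)$, and (10) follows by integrating. If $t=1$, then $f_j(x)\,\mathrm{vol}(E_j(1))\le\omega_d(2\pi)^{-d/2}\le1$.

Apply the guarantee of Theorem 5.1 to the $k(J+1)$ ellipsoids $E_j((1+\varepsilon)^i)$ with $0\le i\le J$. Call a point *exceptional* if it lies in the uncovered part of one of them. The exceptional points have measure at most $\varepsilon/\Lambda$.

Suppose $x$ is not exceptional. If $t\le(1+\varepsilon)^J$, round $t$ up to a power of $1+\varepsilon$. This gives an $E'\in\mathcal F$ that contains $x$ and has $r(E')\le(1+\varepsilon)^3r(E_j(t))$. If $t>(1+\varepsilon)^J$, then $E'=B^d$ has these properties. By (9) and (10),
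$$\ln f(x)-\ln g(x)\le3\varepsilon d+\ln\Gamma .$$
At an exceptional point we use $E'=B^d$, and the same two inequalities give
$$\ln f(x)-\ln g(x)\le d\ln(1/\sigma)+\ln\Gamma\le d\Lambda+\ln\Gamma .$$
The expected difference is therefore at most $4\varepsilon d+\ln\Gamma$. Replacing $\varepsilon$ by $\varepsilon/4$, we obtain the following.

**Theorem 5.2** *Let $\mathcal D$ be any distribution on $B^d$, let $\varepsilon,\sigma\in(0,1/2]$, and let $\ell=\varepsilon^{-1}\Lambda\log(k\Lambda/\varepsilon)$. With $(kd\ell)^{O(\ell)}$ samples and time, we can compute a mixture $g$ of $d^{O(\ell)}$ Gaussians such that, with probability at least $0.9$, the following hold for every mixture $f$ of $k$ Gaussians with covariances at least $\sigma^2I$.*

*(a) Outside a set of $\mathcal D$-measure at most $\varepsilon$, we have $\ln g(x)\ge\ln f(x)-\varepsilon d-O(\ell\log d)$.*

*(b) $\mathbb E_{\mathcal D}[\ln g]\ge\mathbb E_{\mathcal D}[\ln f]-\varepsilon d-O(\ell\log d)$.*

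When $k,1/\sigma\le2^{\mathrm{polylog}(d)}$ and $1/\varepsilon\le\mathrm{polylog}(d)$, the term $\ell\log d$ is polylogarithmic in $d$. The loss is then $\varepsilon+o(1)$ per coordinate.

## 6 Lower Bounds

An instance of the problem $\mathrm{Gap}(K,\rho)$ consists of a multiset $S\subset\mathbb Q^d$ and numbers $k\le d$, $\kappa$ and $r$. The task is to distinguish two cases.

- **Yes:** $S$ is covered by $k$ ellipsoids of aspect ratio at most $\kappa$ and size at most $r$.
- **No:** no $K$ ellipsoids of size at most $\rho r$, of any aspect ratio, cover half of $S$.

An algorithm that covers $S$ by $K$ ellipsoids of size at most $\rho r^*$ solves this problem.

### 6.1 Polynomially many ellipsoids

We use Lemma 4 of Manurangsi [21]. Under the Small Set Expansion Hypothesis, for every $\zeta>0$ it is NP-hard to distinguish the following cases for a hypergraph with vertex set $V$ and $N$ hyperedges.

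- **Yes:** some bisection $(V_0,V_1)$ of $V$ has at least $(1/2-\zeta)N$ hyperedges inside each side.
- **No:** every set of at most $|V|/2$ vertices contains at most $\zeta N$ hyperedges.

By repeating hyperedges we may assume that $N$ is large.

**Theorem 6.1** *Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $A\ge 1$, no randomized polynomial-time algorithm solves $\mathrm{Gap}(d^A,d)$, even when $\kappa=d^8$.*

**Proof:** Let $t=\lceil\log_2N\rceil$. Take $t$ *blocks*, each with one *cell* per hyperedge, and give each cell $N$ coordinates. Thus $d=tN^2$. Set
$$k=3^t\le d,\qquad\kappa=d^8,\qquad r=1/(4d^2),\qquad\eta=d^{-A}/8 .$$

The *support* of a tuple $(e_1,\dots,e_t)$ of hyperedges consists, in each block $b$, of the cells of the hyperedges that meet $e_b$. The *box* of the tuple has side $[-1,1]$ in the coordinates of its support, and side $[-1/\kappa,1/\kappa]$ in all others. Let $\mathcal D$ choose a uniformly random tuple and then a uniformly random point of its box.

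To obtain rational points, cut each side into $\lceil d/\eta\rceil$ equal intervals and use their midpoints. Making this change one coordinate at a time shows that it alters the measure of any convex set by at most $\eta$. Let $S$ be a sample of size $n=d^{O(A)}$ from the discretized distribution, large enough to estimate the measure of every ellipsoid to within $\eta$. Finally, choose the constant $\zeta\le1/16$ so small that
$$n\,2^t(2\zeta)^{t/16}\le0.01\qquad\text{and}\qquad\zeta^{t/16}<\eta/2 .$$
This is possible because $t\ge\log_2N$ and $d\le N^3$.

*Yes case.* Label block $b$ by $0$ or $1$ if $e_b$ lies inside $V_0$ or $V_1$ respectively, and by $*$ otherwise. The label $*$ has probability at most $2\zeta$. So, with probability at least $0.99$, every sampled tuple has at most $t/16$ such labels.

A hyperedge inside one side meets no hyperedge inside the other. Hence all tuples with a given labeling of this kind have their supports in one set of cells, of density at most $1/2+\zeta+1/16\le5/8$. Their boxes lie in an ellipsoid with semi-axes $\sqrt d$ on these cells and $\sqrt d/\kappa$ elsewhere. Its size is at most $\sqrt d\,\kappa^{-3/8}=d^{-5/2}\le r$. There are at most $k$ labelings.

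*No case.* Let $Y$ be a set of cells, and suppose it omits more than $\zeta N$ cells of block $b$. The hyperedges of the omitted cells span more than $|V|/2$ vertices. If the support of a tuple lies in $Y$, then $e_b$ avoids all these vertices, which leaves at most $\zeta N$ choices for $e_b$.

If $Y$ has density at most $7/8$, this situation occurs in at least $t/16$ blocks, because $(15/16)^2>7/8$. So $Y$ contains the support of a random tuple with probability at most $\zeta^{t/16}<\eta/2$.

Now let $E'=\{x:(x-c)^TQ(x-c)\le1\}$ satisfy $\mathcal D(E')\ge\eta$. Call a tuple *heavy* if $E'$ contains at least an $\eta/2$ fraction of its box. A random tuple is heavy with probability at least $\eta/2$. Hence the union $Y$ of the heavy supports has density greater than $7/8$.

For a cell $I$, let $Q_I$ be the corresponding principal submatrix of $Q$. Every section of $E'$ parallel to the coordinates of $I$ has volume at most $\omega_N(\det Q_I)^{-1/2}\le2^N(\det Q_I)^{-1/2}$. Apply Fubini's theorem in a heavy box, chosen with $I$ in its support if $I\in Y$. This gives
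$$(\det Q_I)^{-1/2}\ge\begin{cases}\eta/2&\text{if }I\in Y,\\(\eta/2)\,\kappa^{-N}&\text{otherwise.}\end{cases}$$
Fischer's inequality $\det Q\le\prod_I\det Q_I$ now yields
$$r(E')=(\det Q)^{-1/(2d)}\ge(\eta/2)^{1/N}\kappa^{-1/8}\ge\frac1{2d}>d\,r .$$
So, with probability at least $0.99$, every ellipsoid of size at most $dr$ contains at most a $3\eta$ fraction of $S$. Any $d^A$ of them cover less than half of $S$. □

### 6.2 Unrestricted aspect ratio

We use the reduction behind Theorem 1.1(b) of Bhattiprolu, Guruswami, Lee and Ren [7]. It takes an NP-hard problem, in randomized quasi-polynomial time, to the following one. We are given an integer $s\le N$ and a nonzero subspace $V\subseteq\mathbb R^N$, specified by an integer basis of $\mathrm{poly}(N)$ bits. With $g=2^{\sqrt{\log N}}$, we must distinguish two cases.

- **Yes:** some nonzero vector of $V$ has at most $s$ nonzero entries.
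- **No:** every nonzero vector of $V$ has at least $gs$ nonzero entries.

**Theorem 6.2** *Assume that NP has no randomized quasi-polynomial-time algorithms. Fix $A\ge1$ and $0<\gamma<1$, and let $K=2^{\lceil(\log d)^A\rceil}$. No randomized quasi-polynomial-time algorithm solves $\mathrm{Gap}(K,K)$, even when $\log\kappa\le2^{(\log d)^\gamma}$.*

**Proof:** Let $b=\dim V$, and write
$$V=\{(\langle a_1,v\rangle,\dots,\langle a_N,v\rangle):v\in\mathbb R^b\}$$
with integer vectors $a_j$. Set
$$k=s+1,\qquad h=bk,\qquad u=2^{\lceil(\log N)^{2/\gamma}\rceil},\qquad d=hu .$$
Choose $8hK$ independent uniformly random colorings $\chi:\{1,\dots,N\}\to\{1,\dots,k\}$. With $e_1,\dots,e_k$ the standard basis of $\mathbb R^k$, define
$$T_\chi=\mathrm{span}\{a_j\otimes e_{\chi(j)}:1\le j\le N\}\subseteq\mathbb R^b\otimes\mathbb R^k=\mathbb R^h .$$

Choose a prime $p$ with $4Kd<p\le8Kd$. For each $\chi$, take a basis $w_1,\dots,w_f$ of $T_\chi\otimes\mathbb R^u\subseteq\mathbb R^d$, consisting of the generators above tensored with standard basis vectors. Add to $S$ the *group* of $p$ points
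$$\sum_{i=1}^f(\lambda^i\bmod p)\,w_i,\qquad\lambda=0,\dots,p-1 .$$
Vandermonde determinants are nonzero modulo $p$, so any $d+1$ points of this group have affine hull $T_\chi\otimes\mathbb R^u$.

All points of $S$ are integral and have norm at most an integer $\Delta=2^{\mathrm{poly}(N)}$. Put
$$\kappa=(4dK\Delta)^h,\qquad r=1/(4dK).$$
The instance has quasi-polynomial size. Since $(\log d)^\gamma\ge(\log N)^2$, we have $\log\kappa=\mathrm{poly}(N)\le2^{(\log d)^\gamma}$ for large $N$.

*Yes case.* Let $v\neq0$ have $\langle a_j,v\rangle\ne0$ for at most $s$ indices $j$. Each coloring omits some color $c$ on these indices, and then $T_\chi\perp v\otimes e_c$. So $S$ lies in the $k$ subspaces $(v\otimes e_c)^\perp\otimes\mathbb R^u$, each of codimension $u$.

For each of them, take the ellipsoid centered at the origin with semi-axes $\Delta$ along the subspace and $\Delta/\kappa$ across it. These ellipsoids cover $S$ and have size $\Delta\kappa^{-1/h}=r$.

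*No case.* Let $(v_1,\dots,v_k)\in\mathbb R^h$ be nonzero, say with $v_c\ne0$. It is orthogonal to $T_\chi$ only if color $c$ is absent from a fixed set of at least $gs$ indices. This has probability at most $(1-1/k)^{gs}\le e^{-g/2}$. So a random $T_\chi$ lies in a given proper subspace with probability at most $e^{-g/2}$.

If $2h$ of the spaces $T_\chi$ fail to span $\mathbb R^h$, then at least $h$ of them lie in the span of their predecessors, and each such span is proper. By a union bound, the probability that some $2h$ of our spaces fail to span is at most
$$(8hK)^{2h}\,2^{2h}\,e^{-gh/2}=o(1),$$
since $\log(hK)=\mathrm{polylog}(N)=o(g)$. Assume from now on that any $2h$ of them span.

Suppose that $K$ ellipsoids cover half of $S$. In at least a third of the groups, they cover more than a quarter of the points. In each such group, one ellipsoid contains more than $p/(4K)>d$ points. Some ellipsoid $E'$ plays this role for at least $8h/3>2h$ groups.

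The affine hull of $S\cap E'$ is then all of $\mathbb R^d$. So $E'$ contains a full-dimensional integer simplex, and $\mathrm{vol}(E')\ge1/d!$. It follows that $r(E')\ge1/(2d)>Kr$. □

**Remark 6.3** The same instances limit pointwise likelihood guarantees such as Theorem 5.2(a). In the yes case, (9) gives a mixture of $k$ Gaussians with density at least $1/(3\sqrt d\,k\,\omega_dr^d)$ on $S$. Conversely, suppose a mixture of $K$ Gaussians has density at least $\lambda$ on half of $S$. Then the sets on which its components have density at least $\lambda$ are $K$ ellipsoids of volume at most $1/\lambda$, and they cover that half.

## 7 Conclusions

Thin clusters of arbitrary dimension and orientation can be covered in worst-case data, with nearly optimal size, by quasi-polynomially many ellipsoids in quasi-polynomial time. This holds as long as their number and aspect ratio are quasi-polynomial. Under the stated assumptions, the number of ellipsoids cannot be made polynomial, and the restriction on aspect ratio cannot be dropped.

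Two questions remain. Theorem 6.1 needs $k$ to grow with $d$, so a polynomial bound may be possible for fixed $k$ and $\varepsilon$ and polynomial $\kappa$. We also do not know whether the likelihood loss can be reduced from $d/\mathrm{polylog}(d)$ to $d^{1-\Omega(1)}$ in quasi-polynomial time when $\sigma=1/\mathrm{poly}(d)$.
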